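# Herdability of Cohesive Followers in Leader-Follower Density Control: A Sharp Threshold on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much leader mass is needed to steer diffusing, mutually attracting followers to a prescribed density from an arbitrary initial configuration. We use the continuum leader-follower model on the circle with exponential interaction kernels. Suppose first that the followers only attract each other, with total strength $c$ and with the same range $\ell\ge\pi$ as the leaders' repulsion. We prove that every feasible target can be approached from every initial density, at every noise level, if and only if the leader mass is at least $c/2$. Above this threshold, a closed-form feedback with a scheduled reference gives global exponential convergence to every strictly feasible target. Below it, and for weak noise, a tight herd stays clustered forever under every motion of the leaders. For targets joined to the uniform density through strictly feasible ones, the mass $c/2$ also suffices with short-range repulsion of any strength and for an open set of unequal ranges. For the uniform target and long ranges, it cannot be lowered uniformly in the noise level and the repulsion range.

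## I. Introduction

In shepherding, crowd guidance and swarm robotics, a few controllable agents must organize a much larger group that they can only influence indirectly. A basic design question is that of *herdability*: how many leaders are needed to complete the task [1]? Cohesion among the followers makes a herd easier to confine [2], but it also binds the herd into clusters that the leaders may have to break.

Leader-follower density control poses this question for the densities of the two populations [3]. Di Lorenzo, Maffettone and di Bernardo [4] added follower-follower interactions to this framework. They characterized the *feasible* targets, which are those that some static leader density turns into a steady state. They also proved local stability when the interactions are weak compared with diffusion. They left open the problem of herdability in the continuum, that is, of deciding which targets can be reached and with how much control authority.

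Feasibility alone cannot decide this. The uniform density is feasible for every leader mass, yet strongly attracting followers leave it and form clusters [5]. Holding a herd in a given shape may thus require much less than bringing it there.

We show that, for long-range cohesion on the circle, the missing condition is a single inequality: the leader mass must be at least half the cohesion strength. The factor one half has a simple meaning. Leaders of mass $M$ placed in the middle of a tight herd push each half outward at speed $M$, while the other half pulls it back at speed $c/2$. The content of the paper is that no leader motion does better at weak noise, and that no later stage of the task is harder than this first cut.

### A. Related works and main contributions

For non-interacting followers, global convergence results are given in [3]. Herdability of finite populations is studied in [1] through simulations and scaling arguments.

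Kalise, Moschen and Pavliotis stabilize steady states of McKean–Vlasov equations by a feedback that makes the closed loop the gradient flow of a modified free energy [6], and they transfer this to finite swarms [7]. Those results are local, and the control potential has no sign or mass constraint. We use the same energy-shaping idea with a positive leader density of fixed mass. Soft-max rules for herders appear in [8].

For deterministic agents under bounded direct actuation, Piccoli, Pouradier Duteil and Trélat identified "black holes", clustered regions that no control can leave [9]. Global steering of swarms by Lyapunov feedback and slow deformation is developed in [10]. Slow deformation along steady states of a parabolic equation is due to Coron and Trélat [11], and it requires those steady states to be connected. Under the leaders' positivity constraint, this connectedness has to be proved.

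Our contributions are the following.

1. **Connectedness.** For pure attraction with the leaders' range $\ell\ge\pi$, the strictly feasible targets form a connected set when $M\ge c/2$ (Theorem 1).
2. **Global feedback.** Under the range assumption (A) below and $M\ge c/2$, a closed-form feedback steers every initial density exponentially fast to any target in the strictly feasible component of the uniform density. The noise level and the strength of the short-range repulsion are arbitrary (Theorem 2).
3. **Impossibility.** Under the long-range assumption (L), for weak noise and absent or sufficiently short-range repulsion, a tight herd can never be dispersed if $M\le c/2-C\sqrt{D\log(1/D)}$, where $D$ is the diffusion coefficient (Theorem 3).

Together these give the exact threshold (Theorem 4). We are not aware of an earlier sharp herdability threshold for diffusing, interacting followers.

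Section II states the problem. Section III studies the feasible set, Section IV designs the controller, and Section V proves the impossibility result. Section VI assembles the threshold, and Section VII lists what remains open.

## II. Model and Problem Statement

Let $\mathcal S=[-\pi,\pi]$ with its endpoints identified. For $s>0$ set
$$G_s(x)=s\,\frac{\cosh((\pi-|x|)/s)}{\sinh(\pi/s)},\qquad f_s=-G_s'.$$
The function $f_s$ is the repulsive kernel of range $s$ used in [3], [4]. We have $|f_s|\le1$, $f_s(0^+)=1$, and
$$G_s''=s^{-2}G_s-2\delta_0,\qquad \int_{\mathcal S} G_s=2s^2. \tag{1}$$
The Fourier coefficients of $G_s$ are $2/(n^2+s^{-2})$.

Three ranges occur: $\ell$ for the leaders' repulsion, $\ell_a$ for the followers' attraction, and $\ell_r$ for the followers' repulsion. We write $G,G_a,G_r$ and $f,f_a,f_r$ for the corresponding kernels, and $\kappa,\kappa_a,\kappa_r$ for the inverse ranges.

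Let $\mu=\rho^L$ be the leader density, of mass $M=M^L>0$. Let $\rho=\rho^F/M^F$ be the follower density normalized to unit mass. The model of [4] reads
$$\mu_t+(\mu u)_x=0, \tag{2}$$
$$\rho_t+(\rho v)_x=D\rho_{xx},\qquad v=f*\mu+b\,f_r*\rho-c\,f_a*\rho. \tag{3}$$
Here $u$ is the control, $D>0$, $b\ge0$, and $c>0$ is the *cohesion strength*. The Morse kernel of [4], with attraction gain $\zeta$, corresponds to $b=M^F/\ell_r$ and $c=\zeta M^F/\ell_a$. We put $W=bG_r-cG_a$.

We use two assumptions on the ranges.

- **(L)** $2\kappa_a^2G_a(\pi)\ge\kappa^2G(0)$.
- **(A)** $\ell_r\le\ell$, and either $\ell_a=\ell$, or else $\ell_a\le\ell/\sqrt2$ and (L) holds.

Assumption (L) holds whenever $\ell,\ell_a\ge\pi$, because $2/\sinh1>\coth1$. The restriction on $\ell_r$ is void when $b=0$. The main simulations of [4] use $\ell=\ell_a=\pi$.

We use the following standard facts on linear Fokker–Planck equations. They follow from Duhamel's formula, Aronson's bounds [12], and the well-posedness of stochastic equations with bounded drift [13].

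**Lemma 1.** *Let $v$ be measurable with $|v|\le B$, and let $\rho_0$ be a continuous probability density. Then $\rho_t+(\rho v)_x=D\rho_{xx}$ has a unique continuous weak solution, which is the law of $dX=v\,dt+\sqrt{2D}\,d\mathsf B$. There is $C_0=C_0(D,B)$ such that, for $t,t'\ge1$,*
$$C_0^{-1}\le\rho\le C_0,\qquad |\rho(x,t)-\rho(x',t')|\le C_0\big(|x-x'|^{1/2}+|t-t'|^{1/4}\big).$$
*If $\rho_0\in C^1$, the Hölder bound holds from time $0$, with a constant that also depends on $\rho_0$.*

In (3) we always have $|v|\le M+b+c$. In the open and closed loops considered here, $v\in L^\infty$ is a Lipschitz function of $\rho\in L^1$, so global well-posedness follows by contraction.

### A. Problem Statement

A *target* is a positive probability density $\bar\rho\in C^2(\mathcal S)$. We write $\|\cdot\|$ for the $L^2(\mathcal S)$ norm.

**Definition 1 (Herdability).** A target $\bar\rho$ is *herdable* with mass $M$ if the following holds for every continuous probability density $\rho_0$ and every positive continuous $\mu_0$ of mass $M$. There is a continuous control $u$ for which $\mu$ stays positive and $\|\rho(t)-\bar\rho\|\to0$. We denote by $M^*(\bar\rho)$ the infimum of such masses, with $b,c,D$ and the ranges fixed.

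Our negative results hold for a larger class of controls. In them, $\mu(t)$ may be any measurable family of nonnegative measures of mass $M$, so leaders may concentrate and may move arbitrarily fast.

## III. Feasibility Analysis

In a steady state the flux $\rho v-D\rho_x$ is constant. Dividing by $\rho$ and integrating shows that it is zero, since $v$ has zero mean. Steady states are therefore the solutions of
$$D\log\rho+W*\rho+G*\mu=\text{const}. \tag{4}$$
For a target $\bar\rho$, let $\nu$ be the zero-mean part of $\frac12(\partial_x^2-\kappa^2)(D\log\bar\rho+W*\bar\rho)$. By (1), the only solution of (4) with mass $M$ is $\bar\mu=M/2\pi+\nu$. Define the *holding mass*
$$m(\bar\rho)=-2\pi\min\nu. \tag{5}$$

The target is *feasible* if $M\ge m(\bar\rho)$. After substituting $M^F=1-M^L$, this is the condition of [4, Theorem 1]. The target is *strictly feasible* if $M>m(\bar\rho)$. The strictly feasible targets form a set $\mathcal F$ that is open in the $C^2$ topology. Let $\mathcal F_0$ be its component containing the uniform density, for which $m=0$.

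**Proposition 1.** *If $\|\rho(t)-\bar\rho\|\to0$ under some leader motion, then $\bar\rho$ is feasible.*

*Proof.* Test (3) with a smooth function $g$ and integrate over $[t,t+1]$. The leader term has integrand $-\int f*(\rho g')\,d\mu$, and $f*(\rho g')$ converges uniformly to the continuous function $f*(\bar\rho g')$. Hence $\bar\rho$ is stationary for any weak limit point of $\int_t^{t+1}\mu(s)\,ds$. Such a limit is nonnegative, has mass $M$, and equals $\bar\mu$. ∎

For the rest of this section let $b=0$ and $\ell_a=\ell\ge\pi$. We work in $X=C(\mathcal S)/\mathbb R$. For $w\in X$ put
$$\rho_w=\frac{e^w}{\int e^w},\qquad N(w)=c\,G*\rho_w-Dw,\qquad N_w(y)=N(w)+N'(w)(y-w).$$
Let $\mathcal C_L\subset X$ be the compact convex set of potentials $G*\mu$ with $\mu\ge0$ of mass at most $L$. Since $G*1$ is constant, the mass may always be taken equal to $L$.

Put $\Sigma_L=N^{-1}(\mathcal C_L)$. This set is closed and its elements are uniformly Lipschitz, so it is compact. For $w\in C^2$, we have $w\in\Sigma_L$ exactly when $m(\rho_w)\le L$. Two elementary facts will be used repeatedly:
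$$\mathcal C_L+\mathcal C_{L'}\subset\mathcal C_{L+L'},\qquad G*g\in\mathcal C_{4\pi\|g\|_\infty}, \tag{6}$$
$$N(w+t(y-w))=(1-t)N(w)+tN_w(y)+G*O(t^2). \tag{7}$$
In (7) the remainder is in the sup norm, uniformly for bounded $w$ and $y$.

The next lemma says that the holding mass has no critical level at or above $c/2$. It is a regularity condition in the sense of Robinson [14], and it is proved in Appendix A.

**Lemma 2.** *If $L\ge c/2$ and $w\in\Sigma_L$, then $N_w(y)\in\mathcal C_{L'}$ for some $y\in X$ and some $L'<L$.*

**Theorem 1 (Connectedness of the Feasible Set).** *Let $b=0$, $\ell_a=\ell\ge\pi$, $D>0$ and $M\ge c/2$. Then $\mathcal F=\mathcal F_0$. Moreover, every feasible target is the endpoint of a smooth curve whose other points lie in $\mathcal F$.*

*Proof.* Let $\bar\rho\in\mathcal F$ and $w_1=\log\bar\rho$. Let $L_*$ be the infimum of the levels $L\ge m(\bar\rho)$ for which $0$ and $w_1$ lie in one component of $\Sigma_L$. It is finite, because $m$ is bounded along the segment $[0,w_1]$. A nested intersection of compact connected sets is connected, so some compact connected $K\subset\Sigma_{L_*}$ contains $0$ and $w_1$.

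Suppose that $L_*\ge M$. For each $w\in K$, Lemma 2 gives $y_w$ with $N_w(y_w)$ at a level below $L_*$. At $w=0$ and $w=w_1$ we may take $y_w=w$. As $w'\to w$ we have $N_{w'}(y_w)-N_w(y_w)=G*o(1)$. By (6), the same $y_w$ therefore works in a neighborhood of $w$.

Shrink these neighborhoods so that $0$ and $w_1$ belong only to their own. Since $N_w$ is affine, a finite partition of unity gives $\varepsilon>0$ and a continuous map $y:K\to X$ that fixes $0$ and $w_1$ and satisfies $N_w(y(w))\in\mathcal C_{L_*-\varepsilon}$. By (6) and (7), the map $w\mapsto w+t(y(w)-w)$ sends $K$ into $\Sigma_{L_*-t\varepsilon+Ct^2}$. It also fixes $0$ and $w_1$. For small $t>0$ this contradicts the definition of $L_*$. Hence $L_*<M$.

Let $j$ be a smooth nonnegative mollifier. As $j$ concentrates, uniformly on $K$,
$$N(w*j)=N(w)*j+c\,G*(\rho_{w*j}-\rho_w*j)=N(w)*j+G*o(1).$$
Thus $w\mapsto\rho_{w*j}$ maps $K$ continuously into $\mathcal F$, and its image lies in $\mathcal F_0$. Since $\rho_{w_1*j}\to\bar\rho$ in $C^2$ and $\mathcal F$ is open, $\bar\rho\in\mathcal F_0$.

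Finally, let $\bar\rho$ be feasible and apply Lemma 2 to $w=\log\bar\rho$ with $L=M$. Since $N_w(y*j)=N_w(y)*j+G*o(1)$, we may take $y$ smooth. By (7), $\rho_{w+t(y-w)}\in\mathcal F$ for all small $t>0$. ∎

## IV. Control Design

### A. Leader Control Design

Let $\bar\rho_\theta$, $\theta\in[0,1]$, be a $C^1$ path in $\mathcal F$, and let $\bar\mu_\theta>0$ be the corresponding holding densities. For a gain $\beta>0$, define
$$e=\rho-\bar\rho_\theta,\qquad \phi=G*e,\qquad \mu_{\beta,\theta}[\rho]=M\,\frac{\bar\mu_\theta\,e^{\beta\phi}}{\int\bar\mu_\theta\,e^{\beta\phi}}. \tag{8}$$
This density is positive and has mass $M$. It moves the leaders toward the places where the smoothed excess of followers is largest.

Let $\theta(t)$ be a $C^1$ schedule, and let $\sigma(t)$ be a smooth ramp with $\sigma(0)=0$ and $\sigma=1$ for $t\ge1$. We set
$$\mu=(1-\sigma)\mu_0+\sigma\,\mu_{\beta,\theta(t)}[\rho],\qquad u(x,t)=-\frac1{\mu(x,t)}\int_{-\pi}^x\mu_t(x',t)\,dx'. \tag{9}$$
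By (1) and (3), $(G*\rho)_t=D(\kappa^2G*\rho-2\rho)+f*(\rho v)$. Hence $u$ is a continuous periodic field, given explicitly in terms of the current state, and (2) holds. The cumulative leader mass is a $C^1$ first integral of $\dot x=u$ that increases strictly in $x$, so $u$ determines the leaders' paths uniquely.

### B. Follower Stability Analysis

Let $\mathcal K$ be the set of probability densities that satisfy the spatial bounds of Lemma 1. Enlarge $C_0$ so that $\mathcal K$ contains the path. Then $\mathcal K$ is convex and compact in $C(\mathcal S)$, does not depend on $\beta$, and contains $\rho(t)$ for all $t\ge1$.

Dropping the subscript $\theta$, define
$$\mathcal E(\rho)=D\int\rho\log\frac{\rho}{\bar\rho}+\frac12\int e\,W*e-\int\phi\,\bar\mu+\frac M\beta\log\Big(\frac1M\int\bar\mu\,e^{\beta\phi}\Big).$$
Up to a constant, its first variation is
$$\xi=D\log(\rho/\bar\rho)+W*e+G*(\mu_\beta[\rho]-\bar\mu).$$
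By (4), the closed loop is $\rho_t=(\rho\xi_x)_x$ for $t\ge1$. Let $\mathcal I(\rho)$ be the $L^2$ norm of $\xi$ minus its mean. The Poincaré inequality gives
$$\frac{d}{dt}\mathcal E\le-C_0^{-1}\mathcal I^2+C_\beta|\dot\theta|. \tag{10}$$
Here and below, $C_\beta$ denotes constants that may depend on $\beta$ and on the path.

**Lemma 3.** *Let $\ell_a\le\ell$. There are $\beta_0,\delta>0$ such that the following hold for every $\beta\ge\beta_0$.*

*(a) If $\rho\in\mathcal K$ and $0<\|e\|\le\delta$, then $\mathcal I(\rho)>0$.*

*(b) For every $\varepsilon>0$ there is $\delta'>0$ with this property. If (8) is applied from a time $t_0\ge1$, with $\|e(t_0)\|\le\delta'$ and $|\dot\theta|\le\delta'$, then $\|e(t)\|\le\varepsilon$ for all $t\ge t_0$. Once $\theta$ is constant, $\|e\|$ decays exponentially.*

*Proof.* Let $\underline\mu=\min_{x,\theta}\bar\mu_\theta>0$. Comparing Fourier coefficients gives $\int e\,W*e\ge-c\int e\phi$. Also $\int e\log(\rho/\bar\rho)\ge\|e\|^2/C_0$ on $\mathcal K$.

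The function $\phi$ has zero mean. Differentiating in the gain, we obtain
$$\int\phi\,(\mu_\beta-\bar\mu)=\int_0^\beta\min_{k\in\mathbb R}\int(\phi-k)^2\mu_s\,dx\,ds\ \ge\ \underline\mu\,\|\phi\|^2\int_0^{\beta_0}e^{-s\operatorname{osc}\phi}\,ds.$$
Choose $\beta_0=c^2C_0/(D\underline\mu)$ and $\delta=1/(2\beta_0\|G\|)$. If $\|e\|\le\delta$, then $\beta_0\operatorname{osc}\phi\le1$, so the last integral is at least $\beta_0/2$. With $a=D/(2C_0)$, Young's inequality gives
$$\int\xi e\ \ge\ 2a\|e\|^2-c\|\phi\|\,\|e\|+\tfrac12\underline\mu\beta_0\|\phi\|^2\ \ge\ a\|e\|^2.$$
Hence $\mathcal I\ge a\|e\|$, which proves (a).

Integrate this bound, and the Lipschitz bound $\mathcal I\le C_\beta\|e\|$, along the segment from $\bar\rho$ to $\rho$. This gives $\frac a2\|e\|^2\le\mathcal E\le C_\beta\|e\|^2$. As long as $\|e\|\le\delta$, (10) therefore yields $\dot{\mathcal E}\le-\omega\mathcal E+C_\beta|\dot\theta|$ for some $\omega>0$. Part (b) follows for small $\delta'$. ∎

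For the uniform reference and $\beta\to\infty$, the leaders concentrate where $G*\rho$ is maximal. The next lemma shows that no cluster can resist this placement.

**Lemma 4.** *Assume (A) and $M\ge c/2$. Let $\rho$ be a positive continuous probability density, and let $\mu\ge0$ be a measure of mass $M$, such that (4) holds. If $\mu$ is supported on the set where $G*\rho$ is maximal, then $\rho$ is uniform.*

*Proof.* In this proof put $\phi=G*\rho$ and $V=G*\mu$, so that
$$2\rho=\kappa^2\phi-\phi'',\qquad V''=\kappa^2V-2\mu.$$
Suppose that $\phi_1=\max\phi>\phi_0=\min\phi$. Then $\rho\ge\kappa^2\phi_1/2$ at global maxima of $\phi$, and $\rho\le\kappa^2\phi_0/2$ at global minima.

Define $P^\pm(x)=\int_0^\infty e^{-\kappa_rt}\rho(x\pm t)\,dt>0$ and $\Pi=P^+P^-$. Direct computation gives
$$f_r*\rho=P^--P^+,\qquad \Pi'=-\rho\,f_r*\rho. \tag{11}$$
At a critical point $x$ of $\phi$, two integrations by parts give
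$$2P^\pm(x)=\kappa_r\phi(x)-(\kappa_r^2-\kappa^2)\int_0^\infty e^{-\kappa_rt}\phi(x\pm t)\,dt.$$
Since $\kappa_r\ge\kappa$, we get $2P^\pm\ge\kappa^2\phi_1/\kappa_r$ at global maxima and $2P^\pm\le\kappa^2\phi_0/\kappa_r$ at global minima. Thus
$$\Pi\text{ is larger at a global maximum of }\phi\text{ than at a global minimum.} \tag{12}$$

We now treat the case $\ell_a=\ell$. The other case of (A) is in Appendix B. Consider the total stress, in the spirit of [15],
$$S=D\rho+b\Pi-\frac c4\big(\kappa^2\phi^2-\phi'^2\big)+\frac12\big(\kappa^2\phi V-\phi'V'\big).$$
In the sense of distributions, $S'=D\rho'-\rho v+\phi'\mu$. The first two terms cancel by (4). The last vanishes because $\phi'=0$ on the support of $\mu$. The function $S$ is continuous, since $V'$ jumps only where $\phi'=0$. Hence $S$ is constant.

Let $x_0$ maximize $V$. It lies in the support of $\mu$, because $V''>0$ elsewhere. Let $z$ minimize $\phi$. From $S(x_0)=S(z)$, the inequality $\rho(x_0)>\rho(z)$ and (12), we obtain
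$$\phi_1V(x_0)-\phi_0V(z)<\frac c2(\phi_1^2-\phi_0^2). \tag{13}$$

Let $s$ be the distance from $z$ to the support of $\mu$. On $(z-s,z+s)$ we have $V''=\kappa^2V$, so
$$V(z)\cosh\kappa s=\tfrac12\big(V(z-s)+V(z+s)\big)\le V(x_0).$$
From $\phi''\le\kappa^2\phi$ and $\phi'(z)=0$ we get $\phi_1\le\phi_0\cosh\kappa s$. Therefore $V(z)\le V(x_0)\phi_0/\phi_1$. Finally,
$$V(x_0)\ge\int V\rho=\int\phi\,d\mu=M\phi_1.$$
The left side of (13) is thus at least $M(\phi_1^2-\phi_0^2)$. This gives $M<c/2$, a contradiction. ∎

**Theorem 2 (Global Stabilization).** *Assume (A) and $M\ge c/2$, with arbitrary $D>0$ and $b\ge0$.*

*(a) For every $\bar\rho\in\mathcal F_0$ there are a path, a gain $\beta$, a schedule $\theta(t)$ and constants $C,\omega>0$, all independent of the initial densities, such that (9) yields*
$$\|\rho(t)-\bar\rho\|\le Ce^{-\omega t}\qquad(t\ge1).$$
*For the uniform target, a constant reference and any sufficiently large $\beta$ will do.*

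*(b) A target is herdable if it is the endpoint of a smooth curve whose other points lie in $\mathcal F_0$.*

*Proof.* (a) Choose a $C^1$ path in $\mathcal F_0$ from the uniform density $\bar\rho_0$ to $\bar\rho_1=\bar\rho$.

We claim that, for $\theta=0$ and all large $\beta$, the only zero of $\mathcal I$ in $\mathcal K$ is $\bar\rho_0$. Otherwise there are gains $\beta_n\to\infty$ and zeros $\rho_n\ne\bar\rho_0$. Lemma 3(a) gives $\|\rho_n-\bar\rho_0\|>\delta$. Along a subsequence, $\rho_n\to\rho$ uniformly and $\mu_{\beta_n}[\rho_n]\to\mu$ weakly. The limits satisfy (4), and $\rho$ is not uniform. Since $G*\rho_n\to G*\rho$ uniformly, $\mu$ is supported where $G*\rho$ is maximal. This contradicts Lemma 4.

Fix such a $\beta\ge\beta_0$, and take $\delta'$ from Lemma 3(b) with $\varepsilon=\delta$. The continuous function $\mathcal I$ has a positive minimum on $\mathcal K\cap\{\|e\|\ge\delta'\}$, and $\mathcal E$ is bounded on $\mathcal K$. By (10), every trajectory with $\theta=0$ reaches $\|e\|\le\delta'$ before a time $T$ that does not depend on the initial densities. Keep $\theta=0$ until $T$, and then raise it to $1$ at speed at most $\delta'$. Lemma 3(b) completes the proof.

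(b) Split the curve into consecutive compact pieces in $\mathcal F_0$ that converge to the target. By (a), we can converge to the start of the first piece. Follow the $n$th piece by Lemma 3(b), with its own gain and with $\varepsilon=1/n$. Before each new piece, wait until the error is less than half of the tolerance $\delta'$ for that piece. Then interpolate linearly between the two feedbacks, with a smooth ramp, over a short time. By the Hölder bound of Lemma 1, this time can be chosen so that the error stays below the tolerance. ∎

**Remark 1 (Feedback from the followers).** The law of [4] measures only the leaders. For the uniform target it keeps uniformly placed leaders at rest. When $b=0$, the first Fourier mode of the linearized follower dynamics then has growth rate $c/(\pi(1+\kappa_a^2))-D$. At weak noise this is positive for every leader mass.

## V. Loss of Herdability Below the Threshold

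At positive noise, followers escape from any cluster at an exponentially small rate. The leaders might hope to collect these strays and evaporate the herd over a long time. The proof below shows that, under (L), the strays return faster than they escape.

**Theorem 3 (Permanent Trapping).** *Assume (L). There are $D_0,C_1>0$, depending only on $c$ and $\ell_a$, with the following property. Let*
$$D\le D_0,\qquad r=\sqrt{8D\log(1/D)},\qquad M\le c/2-C_1r,$$
*and let $\rho_0\in C^1$ be supported in an arc of length $r$. Suppose that $b=0$, or more generally that $b\ell_r^{3/2}$ is below a positive constant depending on $D$, $c$ and $\rho_0$. Then, for every leader motion and every $t\ge0$, some arc of length $2r$ contains all of the followers' mass except at most $4D^4$.*

*In particular, no target with $\min\bar\rho\ge D^4$ is herdable.*

*Proof.* Throughout, $D$ is small, and in particular $r\le1/2$.

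*Step 1: the repulsion is negligible.* Put $w=bf_r*\rho$. By (11), $|w|\le2b\ell_r^{3/2}[\rho]_{C^{1/2}}$. As long as $|w|\le1$, the drift is bounded by $2c+1$, and Lemma 1 bounds the Hölder seminorm. By continuity, $|w|\le D^2$ for all time if $b\ell_r^{3/2}$ is small enough.

*Step 2: an exponential moment.* Take $C_1=3+c\kappa_a^2G_a(0)$. By (1), $f_a(2r)\ge1-2r\kappa_a^2G_a(0)$, so
$$\tfrac c2f_a(2r)-M\ge3r. \tag{14}$$
Put $\alpha=r/D$, $\lambda=\alpha r=8\log(1/D)$ and $\varphi(x)=\cosh(\alpha\min\{|x|,r\})$.

Let $z(0)$ be the center of the initial arc, and let $z(t)$ solve
$$\dot z=c\operatorname{sat}(\bar g),\qquad g=\varphi'(\cdot-z),\qquad \bar g=\int g\rho,$$
where $\operatorname{sat}$ truncates to $[-1,1]$. A solution exists by Peano's theorem. Define $J=\int\varphi(x-z)\rho\,dx$. Write $J=J_{\rm in}+J_{\rm out}$ according to whether $x$ lies in $I=\{|x-z|<r\}$.

Initially $J\le\cosh(\lambda/2)\le D^{-4}$. We work on a time interval $[0,t_*]$ on which $J\le2D^{-4}$. On it, the mass $\epsilon$ outside $I$ is at most $4D^4$, and the mass in $O=\{|x-z|\ge r-D\}$ is at most $12D^4$.

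The kinks of $\varphi$ are concave, so $\varphi''\le\alpha^2\varphi\,\mathbf 1_{|x|<r}$ as measures. Hence
$$\dot J\le D\alpha^2J_{\rm in}+(M+D^2)\int|g|\rho-c\int g\rho\,f_a*\rho-\dot z\,\bar g.$$
Symmetrize the attraction term. The function $g$ increases on $I$ and vanishes outside it, so
$$\int g\rho\,f_a*\rho\ \ge\ \frac{f_a(2r)}2\iint|g(x)-g(y)|\rho(x)\rho(y)\,dx\,dy-2\epsilon\int|g|\rho.$$
The double integral is at least $\int|g|\rho-|\bar g|$. Moreover, $\frac c2|\bar g|-\dot z\bar g\le c$ and $\int|g|\rho\ge\alpha(J_{\rm in}-1)$. Using (14) and $2c\epsilon+D^2\le r$, we obtain
$$\dot J\le\lambda J_{\rm in}-2\lambda(J_{\rm in}-1)+c\le\lambda(3-J_{\rm in}). \tag{15}$$

*Step 3: strays return.* By (1) and (L),
$$(v-w)_x\ge-2c\rho+c\kappa_a^2G_a(\pi)-M\kappa^2G(0)\ge-2c\rho.$$
Use the coordinate $Y=x-z\in[r-D,\,2\pi-r+D]$ on $O$. For two points of $O$ we then have
$$(Y-Y')\big(v(Y)-v(Y')\big)\ge-2\pi(24cD^4+2D^2)\ge-D.$$

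At a time $s$, start two independent diffusions with drift $v$ from the same point outside $I$. Let $\tau$ be the time elapsed until one of them reaches the boundary of $O$. Put $T=4\pi^2/D$ and assume $s+T+1\le t_*$. Itô's formula for $(Y-Y')^2$ gives
$$4\pi^2\ge2D\,\mathbb E[\tau\wedge T].$$
Thus $\mathbb P(\tau>T)\le1/2$. By symmetry, each diffusion reaches the boundary within time $T$ with probability at least $1/4$.

The drift relative to $z$ is bounded by $3c+1$. Put $t_0=\min\{1/16,\,1/(6c+2)\}$. By Doob's inequality, the diffusion then stays within distance $D$ of its hitting point for a time $t_0D$, with probability at least $1/2$. During that time it is in $I$, and $\varphi\ge e^{-2}\cosh\lambda$. The Markov property gives, with $a=t_0e^{-2}/8$,
$$\int_s^{s+T+1}J_{\rm in}\,dt\ \ge\ aD\,J_{\rm out}(s). \tag{16}$$

*Step 4: iteration.* Put $T'=T+2$, $A=3\lambda T'$ and $\delta=\lambda aD/2$, and let $t+T'\le t_*$. Integrating (16) over $s\in[t,t+1]$ gives
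$$\int_t^{t+T'}J_{\rm in}\ge\frac{aD}2\int_t^{t+1}J.$$
By (15), $J\ge J(t+T')-A$ on $[t,t+1]$. Integrating (15) over $[t,t+T']$ therefore gives
$$J(t+T')\le\frac{J(t)}{1+\delta}+A.$$
It follows that $J\le J(0)+A(2+1/\delta)=J(0)+O(D^{-2})$ on $[0,t_*]$. This is strictly less than $2D^{-4}$, so $J$ never reaches that value and $\epsilon\le4D^4$ for all time.

Finally, a target with $\min\bar\rho\ge D^4$ has mass greater than $5D^4$ outside every arc of length $2r$. It cannot be the limit of $\rho(t)$. ∎

## VI. The Herdability Threshold

Let $m_0(\bar\rho)$ be the value of (5) at $D=0$. When $b=0$ and $\ell_a=\ell$, it equals $c(1-2\pi\min\bar\rho)$.

**Theorem 4 (Sharp Threshold).**

*(a) Let $b=0$ and $\ell_a=\ell\ge\pi$. If $M\ge c/2$, then for every $D>0$ a target is herdable if and only if it is feasible. If $M<c/2$, then for all small $D$ the uniform target is strictly feasible but not herdable. For every $D$ and every target,*
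$$m(\bar\rho)\le M^*(\bar\rho)\le\max\{m(\bar\rho),\,c/2\}.$$
*For $D\le D_0$ and $\min\bar\rho\ge D^4$, we also have*
$$M^*(\bar\rho)\ge c/2-C_1\sqrt{8D\log(1/D)}.$$

*(b) Let $b=0$ and assume (A) and (L). For every fixed target,*
$$\lim_{D\to0}M^*(\bar\rho)=\max\{m_0(\bar\rho),\,c/2\}.$$

*(c) Consider the Morse kernel of [4]. Assume (L), and either $\ell_a=\ell$ or $\ell_a\le\ell/\sqrt2$. The uniform target is herdable for all $D>0$ and all $\ell_r\in(0,\ell]$ if and only if*
$$M^L\ge\frac{\zeta}{2\ell_a}\,M^F.$$

*Proof.* (a) Theorems 1 and 2 show that feasible targets are herdable when $M\ge c/2$. Proposition 1 gives the converse, and Theorem 3 gives the remaining claims.

(b) The lower bound follows from Proposition 1, Theorem 3 and the convergence $m\to m_0$. For the upper bound, let $M>\max\{m_0(\bar\rho),c/2\}$. The function $m_0$ is convex and vanishes at the uniform density. On the segment from the uniform density to $\bar\rho$, we have $m\to m_0$ uniformly as $D\to0$. This segment therefore lies in $\mathcal F$ for small $D$, and Theorem 2 applies.

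(c) Sufficiency is Theorem 2. For necessity, fix a small $D$ and let $\ell_r\to0$. Then $b\ell_r^{3/2}=M^F\ell_r^{1/2}\to0$, and Theorem 3 applies. ∎

### A. Example

Let the followers attract each other with the kernel $-f$, so that $b=0$ and $c=M^F$. Take $\ell=\pi$ and $M^L+M^F=1$. By Theorem 4(a), feasibility implies herdability at all noise levels exactly when the leaders make up at least one third of the population.

For a von Mises target with concentration $k$, Theorem 4(b) gives
$$\lim_{D\to0}\frac{M^*}{M^F}=\max\Big\{\frac12,\ 1-\frac{e^{-k}}{I_0(k)}\Big\}.$$
The two terms are equal at $k\approx0.6$. For more concentrated targets, the feasibility threshold of [4] is the true herdability threshold at weak noise. For flatter targets, the leader mass is set by the need to split the herd, and it can exceed the feasibility threshold by an arbitrarily large factor.

## VII. Conclusions

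For purely cohesive followers on the circle, with the same long range as the leaders, we determined exactly when feasibility guarantees herdability at every noise level. The leader mass must be at least half the cohesion strength. The same mass suffices on the feasible component of the uniform density for Morse interactions satisfying (A).

Several questions remain open.

- At a fixed $D$, we determine $M^*$ exactly only for targets with $m\ge c/2$ in the setting of Theorem 4(a). For the others we have two-sided bounds that meet as $D\to0$.
- With short-range repulsion, we prove necessity of $c/2$ only when that repulsion is weak or of very short range. We do not prove that $\mathcal F$ is connected in that case, or for unequal ranges.
- Theorem 2 does not cover $\ell_a>\ell$ or $\ell/\sqrt2<\ell_a<\ell$. When (L) fails, slow evaporation of the herd may lower the threshold.
- The gain and the convergence rate come from a compactness argument and are not explicit.
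- Finite populations and higher dimensions are not treated.

## Appendix

### A. Proof of Lemma 2

Suppose that the conclusion fails. Write $\rho=\rho_w$ and $N(w)=G*\mu$, where $\mu\ge0$ has mass $L$. Put
$$U=\frac1D\,G*(c\rho-\mu),\qquad q=\frac{2c}{D}\rho.$$
Then $q=Ae^U$ for a constant $A>0$, and
$$U''=\kappa^2U-q+2\mu/D. \tag{17}$$
Integrating (17) gives $\int(q-2\kappa^2U)=(4L-2c)/D\ge0$. We will show that this integral is negative.

*Step 1: a multiplier.* Let $\langle\cdot\rangle$ denote the average with respect to $\rho$. The operator
$$N'(w)h=c\,G*\big(\rho(h-\langle h\rangle)\big)-Dh$$
is a compact perturbation of $-D\,\mathrm{Id}$. Its range $\mathcal R$ is therefore closed and of finite codimension.

By assumption, $N(w)+\mathcal R$ misses the convex set $\bigcup_{L'<L}\mathcal C_{L'}$. Separate them in the finite-dimensional space $X/\mathcal R$. We obtain a nonzero signed measure $\eta$ of total mass zero that annihilates $\mathcal R$, and such that $\chi=G*\eta$ satisfies $\int\chi\,d\mu\le L\min\chi$. Hence $\mu$ is supported where $\chi$ is minimal. Also $\min\chi<0$, since $\chi$ is nonzero and has zero mean.

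Annihilation of $\mathcal R$ means that $D\eta=c\rho(\chi-\langle\chi\rangle)$, so $\chi\in C^2$. Set $\psi=(\chi-\min\chi)/(\langle\chi\rangle-\min\chi)\ge0$. By (1),
$$\mathcal L\psi:=\psi''+(q-\kappa^2)\psi=q-q_*,\qquad q_*=\frac{-\kappa^2\min\chi}{\langle\chi\rangle-\min\chi}>0. \tag{18}$$
The set $Z=\{\psi=0\}$ contains the support of $\mu$. On $Z$ we have $\psi'=0$ and $\psi''=q-q_*\ge0$.

*Step 2: a first integral.* By (17) and (18), the continuous function
$$H=U'\psi'-(\kappa^2U-q)\psi-(q-q_*U)$$
has derivative $2\psi'\mu/D=0$. Hence $Ae^U-q_*U$ is constant on $Z$. The map $t\mapsto Ae^t-q_*t$ increases strictly where $Ae^t\ge q_*$, so $U$ takes a single value $U_0$ on $Z$.

Let $J$ be a component of $\mathcal S\setminus Z$. On $J$, the function $U$ solves the autonomous equation $U''=\kappa^2U-Ae^U$. Its solutions are symmetric about their critical points, and these are nondegenerate unless the solution is constant. By conservation of energy, $|U'|$ is the same at both ends of $J$. We show that
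$$\int_J(q-2\kappa^2U)<0. \tag{19}$$

*Step 3: $U$ has a local minimum in $J$.* At that point $\kappa^2U\ge q>0$. By the reflection symmetry, this point minimizes $U$ over $J$, so $U>0$ on $J$.

Put $\Delta=\int_J(q-\kappa^2U)$, which is the drop of $U'$ across $J$. The left side of (19) equals $2\Delta-\int_Jq$, so we may assume $\Delta>0$. Then $U$ enters $J$ with slope $\Delta/2$ and leaves it with slope $-\Delta/2$.

On each side of the local minimum there is thus a subinterval on which $U$ rises from $U_0$ and returns to it. On each of the two, $\int q=\Delta+\kappa^2\int U>\Delta$. Hence $\int_Jq>2\Delta$, and (19) holds.

*Step 4: $U$ has no local minimum in $J$.* Translate so that $J=(-d,d)$. Then $U$ is even and $p=-U'>0$ on $(0,d)$. Moreover $\mathcal Lp=0$, $q'=-qp$, and $\kappa d\le1$ because $\ell\ge\pi$.

Let $h$ be the even solution of $\mathcal Lh=0$ with $h(0)=1$, and put $Q(x)=\int_0^xhq$. Testing (18) with $h$ on $J$ gives
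$$0=\int_0^dh(q-q_*)=Q(d)\Big(1-\frac{q_*}{q(d)}\Big)+q_*\int_0^d\frac{Qp}{q}.$$
Since $q(d)\ge q_*$, the function $Q$ must vanish at some $d'\in(0,d)$. Then $h$ vanishes in $(0,d')$, and Sturm comparison gives
$$q(0)\ge\kappa^2(1+\pi^2/4)>3\kappa^2. \tag{20}$$

Let $y$ solve $\mathcal Ly=q$ with $y(d')=y'(d')=0$. Testing with $h$ gives $y'(0)=-Q(d')=0$. With $q_0=q(d')$, the Wronskian of $p$ and $y$ satisfies
$$p'y-py'=q-q_0. \tag{21}$$
Thus $y/p$ decreases, and $y>0$ on $[0,d')$.

We claim that $y'\le0$. At a critical point of $y$ in $[0,d')$, (21) gives $p'y=q-q_0>0$. Hence $p'=q-\kappa^2U>0$ there, and
$$p'y''=q\big[q_0+\kappa^2-\kappa^2(U+q_0/q)\big].$$
The bracket increases strictly with $x$. If $y'>0$ on a maximal interval, its two ends would be critical points in $[0,d')$, with $y''\ge0$ at the left end and $y''\le0$ at the right end. This is impossible, and the claim follows.

Integrating (21) and the equation for $y$ over $(0,d')$ gives
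$$2\int(q-\kappa^2U)y=\int(q-q_0),\qquad \int(q-\kappa^2)y=\int q.$$
Subtract these and put $R(x)=\int_0^x(q-2\kappa^2U)$. We get
$$\int_0^{d'}(-y')\,(R+\kappa^2x)\,dx=-q_0d'<0.$$
Therefore $R(x_1)<-\kappa^2x_1$ for some $x_1\in(0,d')$.

Let $\bar U$ be the mean of $U$ on $[0,x_1]$. Jensen's inequality gives $Ae^{\bar U}<2\kappa^2(\bar U-\frac12)$. In particular $\bar U>\frac12$ and
$$A<2\kappa^2e^{-3/2}. \tag{22}$$
The convex function $Ae^t-2\kappa^2t$ is negative at $t=\bar U$. It is also negative at $t=1/3$, because $e^{-7/6}<1/3$. Since $U\le\bar U$ on $[x_1,d]$, it follows that $R'<0$ at every point of $[x_1,d]$ where $U\ge1/3$.

Suppose that $U\le1/3$ somewhere on $[x_1,d]$, and let $x_2$ be the first such point. Then $R(x_2)<0$. With $F=\int_0^{x_2}q$, we have $R(x_2)=2p(x_2)-F$, so $p(x_2)<F/2$.

Put $C=\cosh1<11/7$. Testing (17) on $[0,x_2]$ with $\cosh\kappa(x_2-x)$ and with $\cosh\kappa x$ gives
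$$\kappa\sinh(\kappa x_2)\,U(0)\le CF-p(x_2),\qquad \kappa\sinh(\kappa x_2)\,U(x_2)\ge F-Cp(x_2).$$
Since $p(x_2)<F/2$ and $7C<11$, we have $CF-p(x_2)\le5(F-Cp(x_2))$. Hence $U(0)\le5U(x_2)\le5/3$. By (22), $q(0)<2e^{1/6}\kappa^2<3\kappa^2$, which contradicts (20).

Thus $R'<0$ on $[x_1,d]$. This proves (19), and also shows that $Ae^{U_0}<2\kappa^2U_0$.

*Step 5: the set $Z$.* If $Z$ has measure zero, summing (19) over the components finishes the proof. Otherwise $\psi''=0$ at an accumulation point of $Z$, so $Ae^{U_0}=q_*$. Then $U_0$ minimizes $Ae^t-q_*t$, and constancy of $H$ gives $U'\psi'-U''\psi\ge0$ on every component $J$.

At a local minimum of $U$ in $J$, this forces $U''=0$. In that case $U\equiv U_0$ on $J$ and $Ae^{U_0}=\kappa^2U_0$. If there is no local minimum, Step 4 applies. In both cases $q<2\kappa^2U$ on $Z$. Together with (19), this gives $\int_{\mathcal S}(q-2\kappa^2U)<0$, the required contradiction. ∎

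### B. Proof of Lemma 4 for Unequal Ranges

Assume $\ell_a\le\ell/\sqrt2$ and (L), and keep the notation of Lemma 4. Put $\psi=\phi_1-\phi\ge0$, $Z=\{\psi=0\}$ and $\rho_1=\kappa^2\phi_1/2$. Then $\rho=\rho_1+\frac12(\psi''-\kappa^2\psi)$.

For $s\le\ell$, let $k_s=G_s/(2s^2)$, which has unit mass, and let $\gamma_s=1-s^2/\ell^2\in[0,1)$. By (1),
$$G_s*\rho=2s^2\rho_1-\psi+\gamma_s\,k_s*\psi. \tag{23}$$
We use the subscripts $a$ and $r$ for $s=\ell_a$ and $s=\ell_r$. Define
$$\Lambda=c\kappa_a^2G_a*\rho-\frac{c}{2M}\kappa^2V.$$
By (L), $\Lambda\ge0$. By (1), $\int(\Lambda-c\rho)=0$. We will show that this integral is positive.

*Components of $\mathcal S\setminus Z$.* Let $J=(x_1,x_2)$ be a component, and let $z$ maximize $\psi$ on $J$. Let $m_1$ and $m_2$ be the follower masses of $(x_1,z)$ and $(z,x_2)$. Define $\omega$ by $\omega(x_1)=0$, with $\omega'=\rho/m_1$ on the first interval and $\omega'=-\rho/m_2$ on the second. Then $0\le\omega\le1$ and $\int_J\omega\rho=\frac12\int_J\rho$. Whenever $\Gamma'=\rho g$ on $J$, integration by parts gives
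$$\int_J\omega g'=\frac{\Gamma(x_1)-\Gamma(z)}{m_1}+\frac{\Gamma(x_2)-\Gamma(z)}{m_2}. \tag{24}$$
Take $g=v$ and $\Gamma=D\rho$. Since $\rho(x_i)\ge\rho_1>\rho(z)$, we get $\int_J\omega v'>0$.

Next, let $\tilde\rho$ equal $\rho$ on $J$ and $\rho_1$ elsewhere. It corresponds to $\tilde\psi=\psi\mathbf 1_J\in C^{1,1}$. By (23), $G_r*\tilde\rho\le G_r*\rho$ on $J$, and hence $(f_r*\rho)'\le(f_r*\tilde\rho)'$ there.

The function $\phi_1-\tilde\psi$ has global maxima at $x_1$ and $x_2$ and a global minimum at $z$. The proofs of (11) and (12) apply to $\tilde\rho$. Using (24) with $g=f_r*\tilde\rho$ and $\Gamma=-\tilde\Pi$, we conclude that $\int_J\omega(f_r*\rho)'\le0$.

There are no leaders in $J$, and $M\ge c/2$. Hence $v'\le\Lambda-2c\rho+b(f_r*\rho)'$ on $J$. Combining the three estimates with $\Lambda\ge0$ gives
$$0<\int_J\omega\Lambda-c\int_J\rho\le\int_J(\Lambda-c\rho). \tag{25}$$

*The set $Z$.* By (4) and (23), there is a constant $Y$ such that
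$$V-M\phi_1=Y-c(\psi-\gamma_ak_a*\psi)+b(\psi-\gamma_rk_r*\psi)-D\log(\rho/\rho_1).$$
Integrate this identity, using $\int V=M\int\phi$. We get
$$2\pi Y=\big[c(1-\gamma_a)-M-b(1-\gamma_r)\big]\int\psi+D\int\log(\rho/\rho_1).$$
The bracket is nonpositive because $1-\gamma_a\le1/2$. The last integral is nonpositive by Jensen's inequality, since the mean of $\rho$ is at most $\rho_1$. Hence $Y\le0$.

Almost everywhere on $Z$ we have $\psi''=0$ and $\rho=\rho_1$. At such points $V\le M\phi_1+c\gamma_ak_a*\psi$, and (23) yields
$$\Lambda\ge c\rho_1+c\gamma_a(\kappa_a^2-\kappa^2)\,k_a*\psi\ge c\rho.$$
Together with (25), this gives $\int(\Lambda-c\rho)>0$, a contradiction. ∎
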